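# Perfect Individual Fairness Can Be Elicited Exactly When Online Learning Is Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that must be individually fair according to judgments that it can access only by consulting people. Existing guarantees for unrestricted judgments allow each constraint to fail by some slack. We determine when the slack can be removed. A bounded number of complaints suffices to learn a classifier that satisfies *every* pairwise constraint *exactly*, with error within $\epsilon$ of the best such mixture over a class $\mathcal H$, if and only if $\mathcal H$ has finite Littlestone dimension. The same condition determines whether a bounded random panel suffices to satisfy all the constraints of all but an $\eta$ fraction of a population of stakeholders. In both models the optimal dependence on accuracy is $(1/\epsilon)^{\Theta(2^{L^*})}$, where $L^*$ is the dual Littlestone dimension. Against deterministic classifiers, the optimal panel size falls to $\Theta(L\log(1/\epsilon)/\eta)$, where $L$ is the Littlestone dimension. Finally, we classify all finite languages of constraints according to whether ordinary PAC learnability suffices for exact elicitation.

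## 1 Introduction

Individual fairness, as defined by Dwork et al. [8], is a promise about every pair of people: their chances of a good outcome differ by no more than a task-specific distance. The main obstacle to using it is that nobody can write this distance down. Jung, Kearns, Neel, Roth, Stapleton and Wu [15] proposed to elicit pairwise constraints from stakeholders instead, with no assumptions on their structure, and showed how to learn subject to them. Their guarantee is weaker than the original promise in two ways:

1. It is *approximate*. Out of sample, a constraint may be exceeded by a small amount.
2. It is an *average over pairs*. Every stakeholder may still object to the final classifier.

Later work [4, 5, 6] lets an auditor pick out the offending pair, but retains the slack. Slack matters even when it is small. With slack $\gamma$, a chain of $1/\gamma$ judgments of the form "treat these two the same" can lead from certain rejection to certain acceptance. The decisions actually made must then contradict one of those judgments.

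We therefore ask whether the original promise can be kept. For which hypothesis classes can a bounded amount of human feedback produce a classifier that is perfectly fair and nearly as accurate as any perfectly fair competitor? The bound may depend on neither the judgments nor the number of individuals.

### 1.1 Results

**Our Model.** A stakeholder assigns an arbitrary tolerance $c(x,x')\ge0$ to each ordered pair of individuals. She is satisfied with acceptance probabilities $f$ if $f(x)-f(x')\le c(x,x')$ for all pairs. We study two kinds of feedback.

- In the *audit* model, one stakeholder inspects proposed classifiers and names a violated pair whenever there is one. She never reports a number. The output must satisfy her.
- In the *panel* model, we see the views of a random sample of stakeholders. The output must satisfy all but an $\eta$ fraction of the population from which they came.

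In both models, the output's error must be within $\epsilon$ of that of the best perfectly fair mixture over $\mathcal H$.

**Our Theoretical Results.** Our main result is a characterization.

**Theorem 1.1.** *For a binary class $\mathcal H$ that contains a constant classifier, the following are equivalent.*

1. *$\mathcal H$ has finite Littlestone dimension.*
2. *$\mathcal H$ is learnable from audits.*
3. *$\mathcal H$ is learnable from a panel.*
4. *$\mathcal H$ is learnable from a panel when competitors are restricted to members of $\mathcal H$.*

These are exactly the classes that can be learned online [17], or with approximate differential privacy [1]. We also determine the worst-case cost over classes of a given dimension. For constant confidence and small $\epsilon,\eta$, it is as follows.

| Feedback | Competitors | Cost |
|---|---|---|
| Audits | mixtures over $\mathcal H$ | $(1/\epsilon)^{\Theta(2^{L^*})}$ audits |
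| Panel | mixtures over $\mathcal H$ | $(1/\epsilon)^{\Theta(2^{L^*})}/\eta$ stakeholders |
| Panel | members of $\mathcal H$ | $\Theta(L\log(1/\epsilon)/\eta)$ stakeholders |

The main new ingredient is structural. The set of values taken by any mixture over $\mathcal H$ has box dimension at most $1-2^{-L^*}$, so it is full of gaps. The gaps let us round an approximately fair mixture to a perfectly fair classifier without knowing the constraints.

We then ask which feature of fairness forces online learnability. For every finite language of constraints on every finite set of outcomes, we show that PAC learnability suffices exactly when the language's minimal contradictions have bounded size (Theorem 6.1). Any language that includes "treat these two the same" fails this test.

Our results concern information rather than running time. Unlike the algorithm of [15], ours are not claimed to be oracle-efficient, and their outputs need not be mixtures over $\mathcal H$.

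### 1.2 Related Work

Rothblum and Yona [22] introduced approximate fairness on random pairs for a known metric, and showed that perfect fairness can be computationally hard. Ilvento [13] approximates the metric itself using distance and comparison queries. Gillen et al. [10] learn from an auditor who uses a Mahalanobis metric. Bechavod, Jung and Wu [5], Bechavod and Roth [6], and Bechavod [4] allow arbitrary judgments, but hold the learner to looser constraints than its competitors. To our knowledge, Theorem 1.1 is the first characterization of when no relaxation is needed.

The technically closest work concerns adversarial robustness, where a training example prescribes one label on a whole set of points. There, finite VC dimension suffices [20], with sample size linear in that dimension [19, 12]. Theorem 1.1 shows that this fails for comparative constraints, and Theorem 6.1 locates the boundary. Montasser, Hanneke and Srebro [21] use Littlestone dimension and thresholds to bound the number of queries to an attack oracle. Such an oracle reveals a correct label, which a fairness complaint does not.

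We borrow several techniques. The splitting argument in Lemma 3.2 is in the style of the stable regularity lemma [18]. Our potential function is James's tree property [14], and online learning with mixtures over a Littlestone class is due to [11]. Section 4 uses standard conversions from mistake bounds to generalization [3, 9]. The positive half of Theorem 6.1 uses the subsample averaging of [19, 24], and its negative half uses a theorem of Larose, Loten and Tardif [16].

## 2 Problem Formulation

Let $\mathcal X$ be a countable set of individuals, and let $\mathcal P$ be a distribution on $\mathcal X\times\{0,1\}$. A *classifier* $f:\mathcal X\to[0,1]$ gives each individual's probability of acceptance. Its error is $\mathrm{err}(f)=\mathbb E_{\mathcal P}|f(x)-y|$, and $\mathrm{err}(f,S)$ is its error on a sample $S$. The class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contains a constant classifier, and $\Delta\mathcal H$ is its convex hull. We assume throughout that the choices made by algorithms are measurable.

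A *tolerance function* is any map $c:\mathcal X^2\to[0,1]$. A classifier *violates* $(x,x')$ if $f(x)-f(x')>c(x,x')$. It *satisfies* $c$, or is *perfectly fair*, if it violates no pair. Taking $c$ to be a metric gives the definition of [8]. Taking values in $\{0,1\}$ gives the four possible answers of [15]. To *tie* two individuals is to give them tolerance zero in both directions. Pairs that we do not mention have tolerance one.

Perfect fairness carries over to realized decisions by threshold rounding (see [25]). Draw one uniform $\theta\in[0,1]$ and accept each $x$ with $f(x)>\theta$. This preserves the acceptance probabilities, and every zero-tolerance constraint satisfied by $f$ holds for every $\theta$.

### 2.1 Audits and Panels

In both models the learner receives a labeled sample $S\sim\mathcal P^n$ and may output any classifier. We take $\epsilon,\eta,\delta\in(0,1/2]$.

In an *audit*, the learner proposes a classifier. An auditor with unknown tolerance function $c$ returns a violated pair of her choice (a *complaint*), or reports that there is none. Let
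$$\mathrm{OPT}=\inf\{\mathrm{err}(f):f\in\Delta\mathcal H\text{ satisfies }c\}.$$
We say that $\mathcal H$ is *learnable from audits* if, with probability at least $1-\delta$, a learner outputs a classifier that satisfies $c$ and has error at most $\mathrm{OPT}+\epsilon$. The numbers of examples and audits may depend only on $\mathcal H,\epsilon,\delta$.

A *panel* consists of $m$ independent draws from an unknown distribution $\mathcal U$ over tolerance functions. Define
$$\mathrm{dis}(f)=\Pr_{c\sim\mathcal U}[f\text{ does not satisfy }c],\qquad \mathrm{OPT}_{\eta_0}=\inf\{\mathrm{err}(f):f\in\Delta\mathcal H,\ \mathrm{dis}(f)\le\eta_0\}.$$
We say that $\mathcal H$ is *learnable from a panel* if, with probability at least $1-\delta$, a learner achieves $\mathrm{dis}(f)\le\eta$ and $\mathrm{err}(f)\le\mathrm{OPT}_0+\epsilon$. Here $n$ and $m$ may depend only on $\mathcal H,\epsilon,\eta,\delta$. The *deterministic benchmark* replaces $\mathrm{OPT}_0$ by
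$$\mathrm{OPT}_{\det}=\inf\{\mathrm{err}(h):h\in\mathcal H,\ \mathrm{dis}(h)=0\}.$$

### 2.2 Littlestone Dimension

Consider a complete binary tree whose internal nodes are individuals, with the two edges below each node labeled $0$ and $1$. It is *shattered* if each root-to-leaf path agrees with some $h\in\mathcal H$. The Littlestone dimension $L$ is the greatest depth of a shattered tree. Exchanging the roles of individuals and hypotheses gives the dual dimension $L^*$. The VC dimension satisfies $d\le L$. We use three known facts.

**Fact 2.1** ([17]). *There is a map $\sigma\mapsto g_\sigma\in\{0,1\}^{\mathcal X}$ on finite lists of labeled individuals with the following property. If a list agrees with some $h\in\mathcal H$, and each entry is mislabeled by the classifier of the preceding entries, then its length is at most $L$.*

**Fact 2.2** ([7]). *For every $T$ there are at most $(T+1)^L$ rules, each of which predicts a bit at time $t$ from $x_1,\dots,x_t$, with the following property. For every $x_1,\dots,x_T$ and every $h\in\mathcal H$, some rule predicts $h(x_t)$ at every time $t$.*

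**Fact 2.3** (Shelah and Hodges; see [2, Theorem 3]). *Let $\tau$ be the supremum of the $k$ for which there are $x_1,\dots,x_k$ and $h_1,\dots,h_k\in\mathcal H$ with $h_j(x_i)=\mathbb 1[i\ge j]$. Then $\lfloor\log_2L\rfloor\le\tau$ and $\lfloor\log_2\tau\rfloor\le L$.*

The parameter $\tau$ is unchanged by duality. Hence $L$, $L^*$ and $\tau$ are finite together, and $L\le 4^{2^{L^*}}$.

## 3 Learning from Complaints

In this section we prove the following theorem.

**Theorem 3.1.** *If $L<\infty$, then $\mathcal H$ is learnable from audits using $O((d+\log(1/\delta))/\epsilon^2)$ labeled examples and at most $Q=(1/\epsilon)^{O(2^{L^*})}$ audits.*

### 3.1 Outline of the Solution

A complaint about a mixture $f$ may concern an arbitrarily small violation, and so teach us almost nothing. We therefore show the auditor a rounded classifier $\tilde f$. The rounding ensures that any complaint about $\tilde f$ identifies a violation by $f$ of size at least a fixed $\gamma>0$. A potential argument then bounds the number of such complaints. Throughout, we set
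$$\alpha=\epsilon/8,\qquad K=\left\lceil(16/\alpha)^{2^{L^*}}\right\rceil,\qquad\gamma=\alpha/K.$$

### 3.2 Rounding Away the Slack

**Lemma 3.2.** *Let $f\in\Delta\mathcal H$, and suppose that $|f(x)-f(x')|\ge1/K$ for all distinct $x,x'$ in a set $Y\subseteq\mathcal X$. Then $|Y|\le(8K)^{1-2^{-L^*}}$. This holds for every $K\ge1$.*

*Proof.* Suppose first that $s=|Y|\ge2$. List $Y$ as $x_1,\dots,x_s$ in increasing order of $f$. Draw $h$ from the mixture $f$, and let $a_h$ be the number of members of $Y$ that it accepts. Then
$$\mathbb E[a_h(s-a_h)]=\sum_{i<j}\Pr[h(x_i)\ne h(x_j)]\ge\sum_{i<j}\frac{j-i}{K}=\frac{s(s^2-1)}{6K}\ge\frac{s^3}{8K}.$$
So some $h\in\mathcal H$ splits $Y$ into two parts, each of size at least $s^2/(8K)>0$.

We now show by induction on $\ell$ that if $\mathcal H$ restricted to $Y$ has dual dimension at most $\ell$, then
$$\frac{|Y|}{8K}\le(8K)^{-2^{-\ell}}.$$
This is immediate if $|Y|\le1$. Otherwise take the split above, whose existence shows that $\ell\ge1$. One part $Y'$ has dual dimension at most $\ell-1$, since two shattered trees of depth $\ell$ could be joined under the root $h$. Therefore
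$$\left(\frac{|Y|}{8K}\right)^2\le\frac{|Y'|}{8K}\le(8K)^{-2^{-(\ell-1)}}.$$
Taking square roots completes the induction. ∎

**Lemma 3.3 (Rounding).** *For every $f\in\Delta\mathcal H$ there is a classifier $\tilde f$ with $\|\tilde f-f\|_\infty\le2\alpha$ such that, for all $x,x'$,*
$$\tilde f(x)-\tilde f(x')\le\max\{0,\ f(x)-f(x')-\gamma\}.$$

*Proof.* For $j\in[K]$, call the open cell $((j-1)/K,\,j/K)$ *occupied* if it contains a value of $f$, and *empty* otherwise. Values in distinct cells of the same parity are at least $1/K$ apart. By Lemma 3.2, the number of occupied cells is at most $16K(8K)^{-2^{-L^*}}\le\alpha K$. Define
$$\tilde f(x)=\frac{1-\alpha}{K}\cdot\#\{j:\text{cell }j\text{ is empty and }j/K\le f(x)\}.$$
Up to finitely many points, $[0,f(x)]$ is covered by the cells counted here and the occupied cells. Hence $f(x)\ge\tilde f(x)\ge(1-\alpha)(f(x)-\alpha)\ge f(x)-2\alpha$.

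Suppose that $\tilde f(x)-\tilde f(x')=(1-\alpha)k/K$ with $k\ge1$. Then $k$ empty cells $j$ have $f(x')<j/K\le f(x)$. Since they are empty, each lies entirely between $f(x')$ and $f(x)$. Thus
$$f(x)-f(x')\ge k/K\ge\tilde f(x)-\tilde f(x')+\gamma.\qquad∎$$

The rounding does not depend on the constraints. It turns a guarantee with slack $\gamma$ into an exact guarantee for all tolerance functions at once.

### 3.3 The Learner's Updates

Let $F_0=\Delta\mathcal H$, and let
$$F_{j+1}=\left\{\tfrac12(f+g):\ f,g\in F_j,\ |f(x)-g(x)|\ge\gamma/2\text{ for some }x\right\}.$$
Convexity gives $F_1\subseteq F_0$, so these sets are nested by induction. The *rank* of $f$ is the largest $j$ with $f\in F_j$.

**Lemma 3.4.** *Every rank is at most $T_\gamma=O\big((L+1)\gamma^{-2}\log((L+1)/\gamma)\big)$.*

*Proof.* Suppose that $F_T$ is nonempty. Unfolding its definition gives mixtures $f_s$, indexed by sign strings of length at most $T$, and individuals $x_s$ for $|s|<T$, such that
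$$f_s=\tfrac12(f_{s+}+f_{s-}),\qquad f_{s+}(x_s)-f_{s-}(x_s)\ge\gamma/2.$$
Draw $\sigma$ uniformly from $\{\pm1\}^T$, and write $x_t=x_{\sigma_1\cdots\sigma_{t-1}}$. Since $\mathbb E[f_\sigma\mid\sigma_1,\dots,\sigma_t]=f_{\sigma_1\cdots\sigma_t}$, we have
$$\frac{T\gamma}{4}\le\mathbb E\sum_{t=1}^T\sigma_t\big(f_\sigma(x_t)-\tfrac12\big)\le\mathbb E\max_{h\in\mathcal H}\sum_{t=1}^T\sigma_t\big(h(x_t)-\tfrac12\big).$$
The maximum over $\mathcal H$ is at most the maximum over the rules of Fact 2.2. For each rule, the sum is a martingale with increments $\pm1/2$. The sub-Gaussian maximal inequality bounds the right side by $\sqrt{TL\ln(T+1)/2}$. Thus $T\le8L\gamma^{-2}\ln(T+1)$, which gives the claim. ∎

> **Algorithm 1: Elicitation from complaints**
>
> **Input:** a labeled sample $S$.
>
> For $v=0,\alpha,2\alpha,\dots,\lceil1/\alpha\rceil\alpha$, set $V=\{f\in\Delta\mathcal H:\mathrm{err}(f,S)\le v\}$, and repeat while $V\neq\emptyset$:
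>
> 1. Choose $f\in V$ of greatest rank, by a fixed rule, and propose $\tilde f$.
> 2. If there is no complaint, **output** $\tilde f$ and halt.
> 3. On complaint $(x,x')$, keep only those $g\in V$ with $g(x)-g(x')\le f(x)-f(x')-\gamma$.

Let $Q=(T_\gamma+1)(\lceil1/\alpha\rceil+1)$. Since $L\le4^{2^{L^*}}$, we have $Q=(1/\epsilon)^{O(2^{L^*})}$.

**Lemma 3.5.** *Suppose that every complaint comes from a stakeholder satisfied by a fixed $f^*\in\Delta\mathcal H$. Then Algorithm 1 produces an output after at most $Q$ proposals. If $|\mathrm{err}(h)-\mathrm{err}(h,S)|\le\alpha$ for all $h\in\mathcal H$, then every proposal has error at most $\mathrm{err}(f^*,S)+4\alpha$.*

*Proof.* The set $V$ is always convex. A mixture $g$ that survives step 3 differs from $f$ by at least $\gamma/2$ at $x$ or at $x'$. If it had the same rank as $f$, then $(f+g)/2$ would have been a member of $V$ of greater rank. So the greatest rank falls after each complaint, and each value of $v$ accounts for at most $T_\gamma+1$ proposals.

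A complaint from a stakeholder with tolerance function $c$ means that $\tilde f(x)-\tilde f(x')>c(x,x')\ge0$. Lemma 3.3 then gives
$$f(x)-f(x')-\gamma>c(x,x')\ge f^*(x)-f^*(x').$$
So step 3 never removes $f^*$, and the algorithm halts no later than the first $v\ge\mathrm{err}(f^*,S)$.

Error is affine in the classifier, so the assumed estimate extends to $\Delta\mathcal H$. Every proposal therefore has
$$\mathrm{err}(\tilde f)\le\mathrm{err}(f)+2\alpha\le v+3\alpha\le\mathrm{err}(f^*,S)+4\alpha.\qquad∎$$

*Proof of Theorem 3.1.* With the stated sample size, the estimate assumed in Lemma 3.5 holds with probability at least $1-\delta/2$, by VC uniform convergence [23, Theorem 6.8]. Apply the lemma to a perfectly fair $f^*$ of error at most $\mathrm{OPT}+\alpha$. The output draws no complaint and has error at most $\mathrm{OPT}+6\alpha$. ∎

## 4 Generalization

We now show that exact fairness generalizes from a panel to stakeholders who were never consulted. Satisfying everyone may force a constant classifier, so we also allow competitors that overrule some stakeholders.

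**Theorem 4.1.** *Let $L<\infty$, and take $Q$ and the labeled sample size from Theorem 3.1.*

*(a) $\mathcal H$ is learnable from a panel of size $Q\lceil\ln(2Q/\delta)/\eta\rceil$. Each member inspects at most one classifier and names at most one pair.*

*(b) For any given $\eta_0\ge0$, a panel of size $O((Q\log(Q/\eta)+\log(1/\delta))/\eta^2)$ suffices to achieve $\mathrm{dis}(f)\le\eta_0+\eta$ and $\mathrm{err}(f)\le\mathrm{OPT}_{\eta_0}+\epsilon$ with probability at least $1-\delta$.*

*Proof.* In both parts, fix a sample $S$ for which the estimate in Lemma 3.5 holds. This costs probability $\delta/2$.

(a) Run Algorithm 1. Show each proposal to $\lceil\ln(2Q/\delta)/\eta\rceil$ fresh stakeholders, and pass on one complaint if there is any. A fixed $f^*$ with $\mathrm{dis}(f^*)=0$ and error at most $\mathrm{OPT}_0+\alpha$ almost surely satisfies them all, so Lemma 3.5 applies. A proposal with $\mathrm{dis}>\eta$ draws no complaint with probability at most $\delta/(2Q)$. A union bound over proposals finishes the proof.

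(b) Fix $f^*\in\Delta\mathcal H$ with $\mathrm{dis}(f^*)\le\eta_0$ and error at most $\mathrm{OPT}_{\eta_0}+\alpha$. Consider the mixtures that dissatisfy at most an $\eta_0+\eta/2$ fraction of the panel. By Hoeffding's inequality, $f^*$ is among them with probability at least $1-\delta/4$. Choose one, $\hat f$, whose empirical error is within $\alpha$ of their infimum.

Run Algorithm 1, taking complaints only from members whom $\hat f$ satisfies. Each such member reports her first violated pair in a fixed enumeration of $\mathcal X^2$. By Lemma 3.5 applied to $\hat f$, the output satisfies all these members and has error at most $\mathrm{OPT}_{\eta_0}+7\alpha$.

The output is determined by the list of at most $Q$ members who complained. For a fixed list of indices, the resulting classifier is independent of the other members. Apply Hoeffding's inequality to those members, and take a union bound over the at most $(m+1)^Q$ lists. With probability at least $1-\delta/4$, every such classifier has $\mathrm{dis}$ at most $\eta/2$ above the fraction of the panel that it dissatisfies. ∎

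Against deterministic competitors, a much smaller panel is enough.

**Theorem 4.2.** *Let $1\le L<\infty$. Against the deterministic benchmark, $\mathcal H$ is learnable from a panel with*
$$m=O\!\left(\frac{L\log(1/\epsilon)+\log(1/\delta)}{\eta}\right),\qquad n=O\!\left(\frac{L\log(L/\epsilon)+\log(1/\delta)}{\epsilon^2}\right),$$
*and the output is deterministic.*

The algorithm finds the best hypothesis that satisfies the panel and uses it to teach an online learner. The proof is in Appendix A.

## 5 Lower Bounds

Our lower bounds hold for $\delta=1/2$, even if the learner knows $\mathcal P$. They use only ties. Satisfying a set of ties is the same as satisfying the pseudometric that is $0$ within their connected components and $1$ across components. So assuming the triangle inequality would not help.

**Theorem 5.1.** *Let $\epsilon\le1/100$ and $\eta\le1/16$.*

*(a) A class with $L=\infty$ is learnable neither from audits nor from a panel, even against the deterministic benchmark.*

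*(b) For every $D\ge2$ there is a class with $L^*\le D$ and $L\le1+\log_2D$ that requires $\Omega(N/\log N)$ audits and $\Omega(N/\eta)$ stakeholders, where $N=2\lfloor1/(33\epsilon)\rfloor^{2^{D-1}}$.*

*(c) Linear threshold classifiers in the plane require $\Omega(s/\eta)$ stakeholders, even if each stakeholder holds at most $s\ge10$ ties.*

*(d) For every $L\ge1$, some class of Littlestone dimension $L$ requires $\Omega(L\log(1/\epsilon)/\eta)$ stakeholders against the deterministic benchmark.*

By part (b), the cost of competing with mixtures can be triply exponential in $L$. We prove (a)–(c) here and (d) in Appendix B. Theorem 1.1 follows from part (a) and Theorems 3.1 and 4.1, since $\mathrm{OPT}_0\le\mathrm{OPT}_{\det}$.

### 5.1 Online Learnability Is Necessary

**Lemma 5.2.** *Let $E_1,\dots,E_N$ be finite sets of constraints. Suppose that $h_1,\dots,h_N\in\mathcal H$ have error zero, that $h_t$ satisfies $E_j$ whenever $j\ne t$, and that every classifier of error at most $\epsilon$ violates some $E_j$. Then learning requires at least $N/2-1$ audits. For $\eta\le1/4$, it requires a panel of size at least $\ln(N/2)/(4\eta)$.*

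*Proof.* Choose $t$ uniformly from $[N]$.

For panels, each stakeholder adopts each $E_j$ with $j\ne t$ independently with probability $2\eta$. A successful output violates $E_t$ and no other $E_j$, and so identifies $t$. Even given the adopted indices, $t$ is uniform among those that nobody adopted. Their number is $1+\mathrm{Bin}(N-1,p)$, where $p=(1-2\eta)^m\ge e^{-4\eta m}$. The probability of success is therefore at most
$$\mathbb E\frac1{1+\mathrm{Bin}(N-1,p)}\le\frac1{Np},$$
which gives the bound.

For audits, the auditor holds every $E_j$ with $j\ne t$. She reports the first violated constraint, ordering constraints by $j$. Fix the learner's randomness, and run it for $q$ audits against an imaginary auditor who holds all $N$ sets. For each proposal, and for the output, record the first violated index if there is one. If $t$ is not among these at most $q+1$ indices, then the real run is identical, and its output is inaccurate or unfair. So the probability of success is at most $(q+1)/N$. ∎

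*Proof of Theorem 5.1(a).* For every $N$, Fact 2.3 provides $x_1,\dots,x_{N+1}$ and $h_1,\dots,h_N\in\mathcal H$ with $h_t(x_i)=\mathbb 1[i>t]$. Let $E_j$ tie $x_j$ to $x_{j+1}$, and let $\mathcal P$ be uniform on $(x_1,0)$ and $(x_{N+1},1)$. A classifier that satisfies every $E_j$ has error $1/2$. Apply Lemma 5.2 and let $N\to\infty$. ∎

### 5.2 The Doubly Exponential Cost Is Necessary

An accurate classifier must change value somewhere along a chain from a negative example to a positive one. We arrange that doing so fairly, at any place in the chain, requires knowing many hidden bits.

**Lemma 5.3.** *Let $N\ge10$. Suppose there are distinct individuals $x_0,\dots,x_T$ and $z_{k,i}$, for $0\le k<T$ and $i\in[N]$, such that for every $b\in\{0,1\}^N$ some $f_b\in\Delta\mathcal H$ has*
$$f_b(z_{k,i})=f_b(x_{k+b_i})\ \text{ for all }k,i,\qquad f_b(x_T)-f_b(x_0)>2\epsilon.$$
*Then learning requires at least $(N-1)/\log_2(4NT+1)$ audits. For $\eta\le1/16$, it requires more than $N/(128\eta)$ stakeholders, even if each holds at most $T$ ties.*

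*Proof.* Let $\mathcal P$ be uniform on $(x_0,0)$ and $(x_T,1)$. For $a\in\{0,1\}$, let $E_{i,a}$ tie $z_{k,i}$ to $x_{k+a}$ for every $k$. Draw $b$ uniformly. We use only the constraints $E_{i,b_i}$, all of which $f_b$ satisfies.

Since $\mathrm{err}(f_b)<1/2-\epsilon$, a successful output $f$ has error below $1/2$. Thus $f(x_k)\ne f(x_{k+1})$ for some $k$. For each $i$, it follows that $f$ satisfies at most one of $E_{i,0}$ and $E_{i,1}$. Set $\hat b_i=1$ exactly when $f$ satisfies $E_{i,1}$. A successful output violates $E_{i,b_i}$ whenever $\hat b_i\ne b_i$.

For audits, the auditor holds every $E_{i,b_i}$, so success implies $\hat b=b$. Each audit has at most $4NT+1$ possible answers. With the learner's randomness fixed, $q$ audits lead to at most $(4NT+1)^q$ outputs. Success with probability $1/2$ requires this number to be at least $2^{N-1}$.

For panels, a stakeholder holds $E_{i,b_i}$ for a uniform $i$ with probability $16\eta$, and otherwise holds nothing. Success implies that $\hat b$ has at most $N/16$ wrong bits. Suppose that $m\le N/(128\eta)$. By Markov's inequality, the panel reveals more than $N/2$ bits with probability at most $1/4$. Otherwise at least $N/2$ bits remain independent and uniform. By Hoeffding's inequality, the chance of at most $N/16$ wrong guesses is then at most $e^{-9N/64}<1/4$. So the probability of success is below $1/2$. ∎

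*Proof of Theorem 5.1(b).* An individual is a set of at most $D$ features from a countably infinite supply. The class consists of the zero classifier and, for each feature $\omega$, the test $\mathbb 1[\omega\in x]$. The all-ones path of a shattered dual tree needs an individual with that many distinct features, so $L^*\le D$. An online learner can predict $0$ until its first mistake and then run the halving algorithm on at most $D$ features. Hence $L\le1+\log_2D$.

Let $B=\lfloor1/(33\epsilon)\rfloor\ge3$, and define
$$\beta_j=2^{-j-3}B^{-2^j},\qquad M_j=\beta_{j-1}/\beta_j=2B^{2^{j-1}}.$$
Note that $M_j\beta_{j-1}=2^{-j-1}$ and $M_D=N\ge18$. The mixture $f_b$ has the following weights.

- For $1\le j<D$ and $0\le a<M_j$, feature $(j,a)$ has weight $a\beta_j$.
- For $i\in[N]$, feature $(D,i)$ has weight $b_i\beta_{D-1}$.

Level $j$ has total weight at most $2^{-j-1}$, so the weights sum to at most $1/2$. Put the remainder on the zero classifier.

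Let $T=M_1\cdots M_{D-1}-1$. Each $k\in\{0,\dots,T\}$ has a mixed-radix expansion $k\beta_{D-1}=\sum_{j<D}a_j\beta_j$ with $0\le a_j<M_j$. Set $x_k=\{(j,a_j):1\le j<D\}$ and $z_{k,i}=x_k\cup\{(D,i)\}$. Then
$$f_b(x_k)=k\beta_{D-1},\qquad f_b(z_{k,i})=(k+b_i)\beta_{D-1},$$
and $f_b(x_T)-f_b(x_0)=\beta_0-\beta_{D-1}\ge1/(16B)>2\epsilon$. Since $T\le N^2$, Lemma 5.3 gives the claim. ∎

*Proof of Theorem 5.1(c).* Take $N=T=s$, $x_k=(k,0)$ and $z_{k,i}=(k,i)$. Let
$$f_b(a_1,a_2)=\frac1{3s}\left(\sum_{k=1}^s\mathbb 1[a_1\ge k]+\sum_{i:\,b_i=1}\big(\mathbb 1[a_2\ge i]+\mathbb 1[a_2\le i]\big)\right),$$
with the remaining weight on the zero classifier. Then $3s\,f_b(x_k)=k+\|b\|_1$ and $3s\,f_b(z_{k,i})=k+\|b\|_1+b_i$. The two ends of the chain differ by $1/3$, so Lemma 5.3 applies. ∎

## 6 Other Questionnaires

Pairwise comparison is only one way to question stakeholders. We now classify all finite alternatives.

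Let $A$ be a finite set of outcomes. In this section labels lie in $A$, classifiers are deterministic maps $\mathcal X\to A$, and error is the probability of a wrong label. A *questionnaire* $\Gamma$ is a finite set of relations on $A$. A constraint demands that $(g(x_1),\dots,g(x_r))\in R$, for specified individuals and some $R\in\Gamma$ of arity $r$. A stakeholder holds any set of constraints. We consider learning from a panel against the deterministic benchmark, assuming that some $h\in\mathcal H$ has $\mathrm{dis}(h)=0$. Without stakeholders, the learnable classes are those of finite Natarajan dimension [23, Chapter 29].

Let $\Gamma^+$ consist of $\Gamma$ and the unary relations $\{a\}$ for $a\in A$. We say that $\Gamma^+$ has *finite duality* if there is a $k$ such that every finite unsatisfiable set of $\Gamma^+$-constraints has an unsatisfiable subset of size at most $k$. Satisfiability here refers to arbitrary maps into $A$, so this is a property of the questionnaire alone.

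**Theorem 6.1.** *If $\Gamma^+$ has finite duality, then every class of finite Natarajan dimension is learnable from a panel. Otherwise, some class of Natarajan dimension at most one is not.*

The proof is in Appendix C. Absolute judgments such as "accept this person" have finite duality. So do judgments such as "accept at least one of these $r$ people," for fixed $r$. Equal treatment does not, because a chain of ties between two opposite labels is a minimal contradiction of any length.

## References

[1] N. Alon, M. Bun, R. Livni, M. Malliaris, S. Moran. Private and online learnability are equivalent. *J. ACM*, 2022.

[2] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[3] D. Angluin. Queries and concept learning. *Machine Learning*, 1988.

[4] Y. Bechavod. Monotone individual fairness. *ICML*, 2024.

[5] Y. Bechavod, C. Jung, Z. S. Wu. Metric-free individual fairness in online learning. *NeurIPS*, 2020.

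[6] Y. Bechavod, A. Roth. Individually fair learning with one-sided feedback. *ICML*, 2023.

[7] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[8] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. *ITCS*, 2012.

[9] S. Floyd, M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 1995.

[10] S. Gillen, C. Jung, M. Kearns, A. Roth. Online learning with an unknown fairness metric. *NeurIPS*, 2018.

[11] S. Hanneke, R. Livni, S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.

[12] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[13] C. Ilvento. Metric learning for individual fairness. *FORC*, 2020.

[14] R. C. James. Some self-dual properties of normed linear spaces. *Annals of Mathematics Studies* 69, 1972.

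[15] C. Jung, M. Kearns, S. Neel, A. Roth, L. Stapleton, Z. S. Wu. An algorithmic framework for fairness elicitation. arXiv:1905.10660, 2019.

[16] B. Larose, C. Loten, C. Tardif. A characterisation of first-order constraint satisfaction problems. *Logical Methods in Computer Science*, 2007.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

[18] M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. *Trans. AMS*, 2014.

[19] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[20] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

[21] O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning with unknown perturbation sets. *COLT*, 2021.

[22] G. Rothblum, G. Yona. Probably approximately metric-fair learning. *ICML*, 2018.

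[23] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[24] J. Soloff, R. F. Barber, R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.

[25] J. Wu, Y. Chen, Y. Liu. Metric-fair classifier derandomization. *ICML*, 2022.

## A Omitted Details in Section 4

*Proof of Theorem 4.2.* Take independent panels $U$ and $U'$, each of size $m$. Let $\hat h$ minimize empirical error among the members of $\mathcal H$ that satisfy everyone in $U$. Using the learner $g_\sigma$ of Fact 2.1, start with an empty list $\sigma$ and repeat the following.

1. If $g_\sigma$ and $\hat h$ disagree on more than $\epsilon n/2$ sample indices, choose one such index $i$ uniformly. Append $(x_i,1-g_\sigma(x_i))$ to $\sigma$, and record the letter $i$.
2. Otherwise, call $g_\sigma$ a *candidate*. Scan the unread members of $U$ in order until one is dissatisfied, and stop the loop if $U$ runs out. The hypothesis $\hat h$ disagrees with $g_\sigma$ on an endpoint of that member's first violated pair. Append that endpoint with the label opposite to $g_\sigma$'s, and record the letter "first" or "second" accordingly.

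Output the candidate that dissatisfies the fewest members of $U'$. By Fact 2.1, the recorded word has length at most $L$, and there are at most $L+1$ candidates.

**Fairness.** Let $p_j$ be the value of $\mathrm{dis}$ at the $j$th candidate, and let $N_j$ be the number of members read in its scan. Put $Z=\sum_jp_jN_j$. Since $\sum_jN_j=m$, some candidate has $p_j\le Z/m$.

Fix $S$ and a word $w$ of length at most $L$. We can replay the procedure without $\hat h$ by following the letters of $w$ and then making one final scan, halting if $U$ runs out. Let $Z_w$ be the resulting sum.

In each scan of the replay, the classifier is determined by the members already read. Conditional on them, the scan's length $N$ is dominated by a geometric variable whose parameter $p$ is that classifier's value of $\mathrm{dis}$. Hence $\Pr[pN>1+s]\le e^{-s}$ for $s\ge0$, and $\mathbb E e^{pN/2}\le2\sqrt e<4$. These bounds are trivial when $p=0$. Multiplying over scans gives $\mathbb Ee^{Z_w/2}\le4^{L+1}$.

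Let $a(w)$ count the sample indices in $w$. Given $S$ and $U$, the algorithm records $w$ with probability at most $(2/(\epsilon n))^{a(w)}$. Therefore
$$\mathbb Ee^{Z/2}\le4^{L+1}\sum_w\left(\frac2{\epsilon n}\right)^{a(w)}=4^{L+1}\sum_{j=0}^L\left(2+\frac2\epsilon\right)^j\le\left(\frac{16}\epsilon\right)^{L+1}.$$
By Markov's inequality, with probability at least $1-\delta/3$,
$$Z\le2(L+1)\ln(16/\epsilon)+2\ln(3/\delta)\le\eta m/4.$$
Then some candidate has $p_j\le\eta/4$. By multiplicative Chernoff bounds, except with probability $\delta/3$, that candidate dissatisfies at most $\eta m/2$ members of $U'$, while every candidate with $p_j>\eta$ dissatisfies more.

**Accuracy.** Every candidate is obtained by replaying a word of length at most $L$. For fixed $U$ and $w$, the resulting classifier depends on at most $L$ specified examples. Apply Hoeffding's inequality to the other examples, and take a union bound over the at most $(n+3)^L$ words. Except with probability $\delta/6$, every candidate $g$ has
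$$\mathrm{err}(g)\le\mathrm{err}(g,S)+\epsilon/4\le\mathrm{err}(\hat h,S)+3\epsilon/4.$$
Fix $h^*\in\mathcal H$ with $\mathrm{dis}(h^*)=0$ and error at most $\mathrm{OPT}_{\det}+\epsilon/8$. Except with probability $\delta/6$, we have $\mathrm{err}(\hat h,S)\le\mathrm{err}(h^*,S)\le\mathrm{OPT}_{\det}+\epsilon/4$. ∎

## B Omitted Details in Section 5

*Proof of Theorem 5.1(d).* Let $k=\lfloor1/(4\epsilon)\rfloor$, $N=kL$ and $\mathcal X=\{0,\dots,N\}$. Let $\mathcal H$ consist of the indicators of subsets of $[N]$ of size at most $L$. Its Littlestone dimension is $L$. The distribution $\mathcal P$ gives mass $1/2$ to $(0,0)$ and mass $1/(2N)$ to each $(i,1)$ with $i\in[N]$. Thus
$$\mathrm{err}(f)=\frac12-\frac1{2N}\sum_{i=1}^N\big(f(i)-f(0)\big).$$

Choose a uniform $L$-subset $J\subseteq[N]$. Each stakeholder ties each $i\in[N]\setminus J$ to $0$ independently with probability $q=8\eta/L\le1/2$. The indicator of $J$ shows that $\mathrm{OPT}_{\det}\le1/2-L/(2N)$.

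Let $W$ contain the $\lceil L/2\rceil$ members of $[N]$ with the largest output values. Since $\epsilon\le L/(4N)$, accuracy forces $f(i)>f(0)$ for all $i\in W$. If less than half of $W$ lies in $J$, then
$$\mathrm{dis}(f)\ge1-(1-q)^{L/4}\ge1-e^{-2\eta}>\eta.$$
So success requires $|W\cap J|\ge|W|/2$.

Given the panel, $J$ is a uniform $L$-subset of the set $Y\subseteq[N]$ of individuals whom nobody tied. Here $|Y|=L+\mathrm{Bin}(N-L,p)$, with $p=(1-q)^m\ge e^{-16\eta m/L}$. By Markov's inequality, the probability of success is at most
$$2\,\mathbb E\frac{L}{|Y|}\le\frac{2L}{(N-L+1)p}\le\frac2{(k-1)p}.$$
For this to be at least $1/2$, we need $m\ge\frac{L}{16\eta}\ln\frac{k-1}4$. ∎

## C Omitted Details in Section 6

### C.1 Finite Duality Suffices

Let $k$ witness finite duality, let $r$ be the largest arity in $\Gamma^+$, and let $d\ge1$ bound the Natarajan dimension. Natarajan's lemma [23, Lemma 29.4] says that $\mathcal H$ has at most $(s|A|^2)^d$ restrictions to any $s$ individuals.

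For each finite sequence of constraint sets that is jointly satisfiable in $\mathcal H$, fix a member of $\mathcal H$ that satisfies it. Given such a sequence $z_1,\dots,z_t$, call a $\Gamma^+$-constraint *safe* if the hypothesis fixed for a uniformly random subsequence violates it with probability less than $1/k$. By a union bound, any $k$ safe constraints have a common solution. By finite duality and compactness of $A^{\mathcal X}$, some classifier $g(z_1,\dots,z_t)$ satisfies all of them.

Now take $t+1$ sets that are jointly satisfiable in $\mathcal H$. Let $I$ contain each $i$ for which $z_i$ includes a constraint $\kappa_i$ that is not safe for the other $t$ sets. Draw $\xi$ uniformly from $\{0,1\}^{t+1}$, and let $h_\xi$ be the hypothesis fixed for the subsequence that $\xi$ selects. For $i\in I$, it never violates $\kappa_i$ when $\xi_i=1$, and violates it with probability at least $1/k$ given $\xi_i=0$. If $I$ is nonempty, Natarajan's lemma and the sub-Gaussian maximal inequality give
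$$\frac{|I|}{2k}\le\mathbb E\max_{h\in\mathcal H}\sum_{i\in I}(1-2\xi_i)\,\mathbb 1[h\text{ violates }\kappa_i]\le\sqrt{2|I|\,d\ln(r|I||A|^2)}.$$
Thus $|I|\le M$ for some $M=O(k^2d\log(2kdr|A|))$. By exchangeability, if the sets are i.i.d. and jointly satisfiable in $\mathcal H$, then
$$\Pr[g(z_1,\dots,z_t)\text{ violates }z_{t+1}]\le M/(t+1).\tag{1}$$

To learn, set $\rho=\min(\epsilon,\eta)/4$ and $t=\lceil2M/(\delta\rho)\rceil$. Draw $t$ stakeholders and $t$ individuals $x_1,\dots,x_t$. For each $a\in A^t$, let $z_i$ consist of the $i$th stakeholder's constraints and the demand that $x_i$ receive $a_i$. If these sets are jointly satisfiable in $\mathcal H$, make $g(z_1,\dots,z_t)$ a candidate.

Fix $h^*\in\mathcal H$ with $\mathrm{dis}(h^*)=0$ and error at most $\mathrm{OPT}_{\det}+\rho$. The choice $a_i=h^*(x_i)$ gives i.i.d. sets that $h^*$ satisfies. By (1) and Markov's inequality, with probability at least $1-\delta/2$ its candidate has $\mathrm{dis}\le\rho$ and error at most $\mathrm{err}(h^*)+\rho$.

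Using $O((t\log|A|+\log(1/\delta))/\rho^2)$ fresh stakeholders and examples, estimate both quantities for every candidate to within $\rho$, with failure probability $\delta/2$. Among candidates whose estimated $\mathrm{dis}$ is at most $2\rho$, output one of least estimated error. It has $\mathrm{dis}\le3\rho$ and error at most $\mathrm{OPT}_{\det}+4\rho$. ∎

### C.2 Finite Duality Is Necessary

The *ladder* of length $N$ has variables $(j,a,b)$, for $0\le j\le N$ and $a,b\in A$. It has two kinds of constraints.

- The *end constraints* assign $a$ to $(0,a,b)$ and $b$ to $(N,a,b)$.
- For $j\in[N]$, the set $E_j$ imposes $R$ on $\big((j_1,a_1,b_1),\dots,(j_r,a_r,b_r)\big)$ for every $R\in\Gamma^+$ of arity $r$, all tuples $\bar a,\bar b\in R$, and all $j_1,\dots,j_r\in\{j-1,j\}$.

We use the following result, stated in our notation.

**Theorem C.1** (Larose, Loten and Tardif [16, Section 4]). *If the ladder of some length is satisfiable, then $\Gamma^+$ has finite duality.*

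Suppose that $\Gamma^+$ lacks finite duality. Let $\mathcal X$ consist of the triples $(j,a,b)$ with $j\ge0$, where for each $a$ the triples $(j,a,a)$ are identified as one individual. For $t\ge1$, let $h_t(j,a,b)$ be $a$ if $j<t$ and $b$ otherwise. Each individual's outcome changes at most once as $t$ grows. So the class $\{h_t\}$ has at most three restrictions to any two individuals, and its Natarajan dimension is at most one.

Fix $N$. Let $\mathcal P$ be uniform on the list of $2|A|^2$ end constraints, viewed as labeled examples, and take $\epsilon<1/(2|A|^2)$. Delete from each $E_j$ the constraints whose relations are not in $\Gamma$. These only assign $a$ to $(j,a,a)$, which the end constraints now imply.

For $t\in[N]$, the hypothesis $h_t$ has error zero and satisfies every $E_j$ with $j\ne t$. A classifier of error at most $\epsilon$ obeys all end constraints. It must violate some $E_j$, since otherwise it would solve the ladder, contrary to Theorem C.1. The proof of Lemma 5.2 does not depend on the form of the constraints, so a panel of size at least $\ln(N/2)/(4\eta)$ is necessary for $\eta\le1/4$. Since $N$ is arbitrary, the class is not learnable from a panel. ∎
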